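# What Is the "Capacity" of a Given Gaussian Model? A Secret-Key Formula

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mitliagkas and Vishwanath asked whether learning problems have a capacity, and bounded the rate of Gaussian model selection by a log-determinant $C_{gm}$. This paper determines the capacity of every well-conditioned Gaussian model that is known up to the labelling of its $p$ variables. No sparsity or symmetry is assumed. The model behaves as $p-1$ parallel channels, whose capacities are secret-key capacities of subsets of the variables. This gives the mutual information and the optimal estimation error to leading order, with a strong converse. For a connected graphical model, $C_{gm}/p$ is the average of these capacities, while graph recovery is governed by their essential minimum. For planar and lattice models, a polynomial-time algorithm attains the optimal error without knowing the model.**

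## I. Introduction

Mitliagkas and Vishwanath [1] regard a class $\mathcal T$ of Gaussian models as a codebook and the samples as a channel output. Their proposed capacity, written per sample and with the factor $1/2$ on both terms, is

$$C_{gm}=\tfrac12\log\det \mathbb E_TQ-\tfrac12\mathbb E_T\log\det Q ,$$

where $Q$ is the covariance of the model $T$. They use it only as an upper limit on the rate.

We ask for the capacity of a *single* model. Fix a $p\times p$ covariance $Q$ and let the codebook consist of its relabellings. Any class that contains $Q$ and treats the variables symmetrically contains this codebook. Naming one variable costs $\log p$ nats, so $n$ samples correspond to the rate $R=(\log p)/n$. Which parts of $Q$ can be recovered at rate $R$?

We attach an explicit number $c(u,v)$ to each pair of variables. Let $c_1,\dots,c_{p-1}$ be the weights of a maximum spanning tree for these numbers. Our results are as follows.

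- The samples carry $\sum_i\min(nc_i,\log p)+o(p\log p)$ nats about the labelling.
- The optimal squared error is that of an oracle which is told the entries with $c(u,v)>R$ and sets the others to zero. A smaller error has vanishing probability.
- $C_{gm}=\sum_ic_i+O(1)$. For a connected graph, $C_{gm}$ gives the capacity precisely when almost all the $c_i$ are asymptotically equal. This holds for stationary lattice fields and for regular graphs of large girth. In general it can be off by an arbitrarily large factor.
- If the model can be cut into bounded pieces at small cost, the oracle's error is attainable in polynomial time, with no knowledge of $Q$.

Converse bounds for model selection appear in [2], and for approximate recovery in [3], [4]. Han, Rigollet and Stepaniants [5] find the worst-case error of aligning a permuted covariance up to constant factors. Sharp constants are known for aligning two Gaussian databases [6].

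The closest result is due to Wang and Hu [7], who match independent objects, each seen in several views. They show that shared information gives the threshold, that its clusters determine what survives below the threshold, and that a partition test is an optimal decoder. The link between shared information and alignment is therefore theirs. In our terms, their covariance is a direct sum of copies of one block. We treat all well-conditioned matrices, including expanders and dense matrices, where no bounded set of variables reveals the threshold. Staircase error curves and sharp thresholds are also known for planted graphs with *independent* edge observations [8], [9], an independence that a sample covariance lacks.

Our achievability proof does not count competing labellings. We first show that $C_{gm}$, evaluated on the current posterior, is almost exactly the information in the next sample. The tool is an inequality of Ledoux, Nourdin and Peccati [10], and the plan resembles that of Reeves and Pfister [11] for compressive sensing. We then show that everything the posterior has learned is described by one deterministic partition of the variables. This step reveals a small random set of labels, a device borrowed from [12].

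Section II defines the capacities. Sections III–V treat arbitrary covariances, graphical models and unknown models in turn. Section VI concludes, and the Appendix contains the proofs.

### A. Notation

Logarithms are natural and $V=\{1,\dots,p\}$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The set $\mathcal M_b$ consists of the symmetric matrices with spectrum in $[1/b,b]$. Throughout, $b$ is fixed, $Q\in\mathcal M_b$ has unit diagonal and may vary arbitrarily with $p$, and $\Theta=Q^{-1}$.

For a matrix $M$, we write $M[S]$ for a principal submatrix, and define $M_\pi$ by $(M_\pi)_{\pi u,\pi v}=M_{uv}$. For a partition $\mathcal P$, the matrix $M^{\mathcal P}$ is $M$ with all entries between different blocks set to zero. This operation preserves $\mathcal M_b$. The divergence of $\mathcal N(0,A)$ from $\mathcal N(0,B)$ is $\mathrm{KL}(A\|B)$, and $\iota(\rho)=-\frac12\log(1-\rho^2)$.

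Constants in $O(\cdot)$ may depend on the fixed parameters of a theorem. Further dependence is shown by a subscript. "With high probability" means with probability tending to one as $p\to\infty$.

## II. Secret-Key Capacity: Background

For $S\subseteq V$ and a partition $\mathcal P$ of $S$, put

$$J(S)=-\tfrac12\log\det Q[S],\qquad D_S(\mathcal P)=J(S)-\sum_{C\in\mathcal P}J(C)=\mathrm{KL}\big(Q[S]\,\big\|\,Q[S]^{\mathcal P}\big).$$

We write $D=D_V$. For $|S|\ge2$ and $u\ne v$, define

$$\mathrm{SK}(S)=\min_{|\mathcal P|\ge2}\frac{D_S(\mathcal P)}{|\mathcal P|-1},\qquad c(u,v)=\max_{S\ni u,v}\mathrm{SK}(S). \tag{1}$$

The quantity $\mathrm{SK}$ is called shared information. For finite alphabets, the same expression is the largest rate of a secret key that terminals observing the variables can agree on [13], [14]. All the values $c(u,v)$ can be computed in polynomial time [15], [16]. We also set

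$$\phi_t(\mathcal P)=t(p-|\mathcal P|)+D(\mathcal P),\qquad \Delta(t)=\sum_{u\ne v}Q_{uv}^2\,\mathbf 1\{c(u,v)\le t\}.$$

Three elementary facts will be used. Taylor's theorem for $\log\det$ gives, for $A,B\in\mathcal M_b$,

$$\frac{\|A-B\|^2}{4b^2}\le \mathrm{KL}(A\|B)\le\frac{b^2\|A-B\|^2}{4}. \tag{2}$$

Direct expansion gives, for any positive definite $B$,

$$\mathrm{KL}(Q\|B)=D(\mathcal P)+\mathrm{KL}(Q^{\mathcal P}\|B)+\tfrac12\langle B^{-1},Q-Q^{\mathcal P}\rangle. \tag{3}$$

The last term vanishes if $B=B^{\mathcal P}$. Finally, $\|Q-Q^{\mathcal P}\|\le\|Q-(\Theta^{\mathcal P})^{-1}\|$, and likewise with $Q$ and $\Theta$ exchanged. Hence

$$b^{-2}\|\Theta-\Theta^{\mathcal P}\|\le\|Q-Q^{\mathcal P}\|\le b^2\|\Theta-\Theta^{\mathcal P}\|. \tag{4}$$

*Lemma 1:* For $t>0$, the relation "$u=v$ or $c(u,v)>t$" is an equivalence relation. Let $\mathcal P_t$ be its partition, so that $\Delta(t)=\|Q-Q^{\mathcal P_t}\|^2$.

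(a) $\mathcal P_t$ minimizes $\phi_t$. Moreover $p-|\mathcal P_t|=\#\{i:c_i>t\}$ and $\min\phi_t=\sum_i\min(c_i,t)$. In particular, $\sum_ic_i=J(V)$.

(b) For $0<s<t$ and every partition $\mathcal P$,

$$\|Q-Q^{\mathcal P}\|^2\ge\Delta(s)-\frac{4b^2s}{t-s}\big(\phi_t(\mathcal P)-\min\phi_t\big).$$

Part (a) belongs to the known theory of the principal sequence of partitions [15], [16]. Appendix A includes its short proof.

## III. Class 1: Arbitrary Covariances

### A. Problem Setting

Let $\pi$ be a uniform permutation of $V$. Given $\pi$, the samples $Y=Y^n=(Y_1,\dots,Y_n)$ are independent with law $\mathcal N(0,Q_\pi)$. The estimator knows $Q$ but not $\pi$. We assume that $(\log p)/n\to R\in(0,\infty)$.

### B. Analysis

The matrix $\mathbb EQ_\pi$ lies in $\mathcal M_b$, has unit diagonal, and has equal off-diagonal entries. These entries are therefore $O(1/p)$, and its log-determinant is $O(1)$. By Lemma 1,

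$$C_{gm}=\sum_{i=1}^{p-1}c_i+O(1). \tag{5}$$

The usual bound on the mutual information is thus $\min(n\sum_ic_i,\;p\log p)$ to leading order. The exact answer takes the minimum term by term.

*Theorem 1:* Uniformly in $Q$,

$$I(\pi;Y)=\sum_{i=1}^{p-1}\min(nc_i,\log p)+o(p\log p).$$

Each of $p-1$ channels must carry one name, and spare capacity in one channel is of no use to another. The next theorem gives the operational meaning.

*Theorem 2:* Fix $0<\epsilon<R$.

(a) Some estimator satisfies $\|\hat Q-Q_\pi\|^2\le\Delta(R+\epsilon)+o(p)$ with high probability.

(b) Every estimator satisfies $\|\hat Q-Q_\pi\|^2\ge\Delta(R-\epsilon)-o(p)$ with high probability.

Both theorems rest on a property of $C_{gm}$ that holds for any codebook. A mixture of Gaussians need not be Gaussian, so $C_{gm}$ can exceed the information in one sample. Along the sequence of posteriors, however, the total excess grows only logarithmically in $n$.

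*Lemma 2:* Let $\Sigma$ be a random matrix taking finitely many values in $\mathcal M_b$. Given $\Sigma$, let $Y_1,Y_2,\dots$ be independent with law $\mathcal N(0,\Sigma)$. Put $\bar\Sigma_m=\mathbb E[\Sigma\mid Y^m]$ and

$$\ell_m=\mathbb E\,\mathrm{KL}(\Sigma\|\bar\Sigma_m)=\tfrac12\mathbb E\log\det\bar\Sigma_m-\tfrac12\mathbb E\log\det\Sigma .$$

Then $\ell_m$ is nonincreasing, and

$$0\le\sum_{m=0}^{n-1}\ell_m-I(\Sigma;Y^n)\le\tfrac12b^4p\log(1+n).$$

## IV. Class 2: Graphical Models

### A. Problem Setting

The graph of the model joins $u\neq v$ when $\Theta_{uv}\ne0$. Assume that $|\Theta_{uv}|\ge\kappa>0$ on every edge, which bounds the degrees by $b^2/\kappa^2$. We wish to recover the relabelled graph, and count each missing or false edge as an error. Let $e(t)$ be the number of edges with $c(u,v)\le t$, and define

$$C^*=\sup\{t>0:e(t)=o(p)\},\qquad \sup\emptyset=0.$$

### B. Analysis

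*Theorem 3:*

(a) If $R<C^*$, some estimator makes $o(p)$ errors with high probability.

(b) If $\liminf e(t)/p>0$ for some $0<t<R$, there is $\delta>0$ such that every estimator makes at least $\delta p$ errors with high probability. In particular, this holds along a subsequence whenever $R>C^*$.

(c) If the graph is connected, then $C^*=\sup\{t>0:\#\{i:c_i\le t\}=o(p)\}$.

A connected graph of bounded degree has $e^{O(p)}$ automorphisms, so $\log|\mathcal T|=p\log p-O(p)$. By (5), the condition $\log|\mathcal T|\le nC_{gm}$ compares $R$ with the average of the $c_i$. Theorem 3 compares it with their essential minimum.

The two can be far apart. For a tree with edge correlations $\rho_{uv}$, we have $J(V)=\sum\iota(\rho_{uv})$, and $c(u,v)\ge\iota(\rho_{uv})$ on each edge. Lemma 1(a) then forces the $c_i$ to be the numbers $\iota(\rho_{uv})$. A path whose correlations alternate between $\rho_1>\rho_2>0$ has $C^*=\iota(\rho_2)$, whereas $C_{gm}/p\to(\iota(\rho_1)+\iota(\rho_2))/2$.

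They agree if, for some constant $j$ and uniformly in $\mathcal P$,

$$J(V)=pj+o(p),\qquad\sum_{C\in\mathcal P}J(C)\le(p-|\mathcal P|)j+o(p). \tag{6}$$

Indeed, (6) gives $\min\phi_j\ge pj-o(p)$, so all but $o(p)$ of the $c_i$ equal $j+o(1)$. For $t<j$ we then have $D(\mathcal P_t)\le t(|\mathcal P_t|-1)=o(p)$, and hence $\Delta(t)=o(p)$. For $t>j$, almost all vertices are singletons of $\mathcal P_t$, so $\Delta(t)=\|Q-\mathrm{Id}\|^2-o(p)$. By Theorem 2, recovery jumps from nothing to everything at $n=(\log p)/j$. This conclusion does not need $\kappa$. We give three examples.

*1) Stationary fields.* Restrict a stationary Gaussian field on $\mathbb Z^k$ to a growing cube. Let its spectral density $f$ have mean one and values in $[1/b,b]$, and put $j=-\frac12\int\log f$, using normalized Lebesgue measure. The error variance of predicting a site from its whole lexicographic past is $e^{-2j}$ [17]. The chain rule in this order gives $J(C)\le(|C|-1)j$ for every $C$. It also gives $J(V)=pj+o(p)$, since most sites are far from the boundary. So (6) holds.

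For the other two examples, put $j_v=-\frac12(\log Q)_{vv}$. Jensen's inequality in an eigenbasis of $Q[C]$ gives $J(C)\le\sum_{v\in C}j_v$, with equality for $C=V$. If $j_v=j+o(1)$ uniformly, the blocks larger than $K$ exceed their allowance in (6) by at most $pj/K+o(p)$ in total. It then suffices to check $J(C)\le(|C|-1)j+o(1)$ for sets of bounded size.

*2) Regular graphs of large girth.* Let $A_G$ be the adjacency matrix of a $d$-regular graph, $d\ge3$, whose girth tends to infinity. Let $0<\rho<1/(d-1)$, and let $Q$ be the inverse of

$$\frac{(1+(d-1)\rho^2)\,\mathrm{Id}-\rho A_G}{1-\rho^2},$$

rescaled to unit diagonal. The inverse sums $\rho^{\text{length}}$ over non-backtracking walks, so $Q_{uv}=\rho^{\mathrm{dist}(u,v)}+o(1)$ uniformly. Polynomial approximation of the logarithm shows that the $j_v$ agree up to $o(1)$. The Ihara–Bass formula [18] says that the displayed matrix has determinant $(1-\rho^2)^{-pd/2}\det(\mathrm{Id}-\rho B)$, where $B$ is the non-backtracking matrix. The last factor is $e^{o(p)}$, because $\operatorname{tr}B^k=0$ below the girth. Thus $j=\frac d2\iota(\rho)$.

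A bounded set $C$ splits into mutually distant groups, each inside a ball that is a tree. Order each group by distance from one of its points. The Markov property on the tree then gives $J(C)\le(|C|-1)\iota(\rho)+o(1)$. So the capacity is $\frac d2\iota(\rho)$, although every bounded set has $\mathrm{SK}\le\iota(\rho)+o(1)$.

*3) A dense model.* Let $H$ be symmetric, with zero diagonal, other entries $\pm(p-1)^{-1/2}$, and $H^2=\mathrm{Id}$. Normalized Paley conference matrices have these properties. For $Q=\mathrm{Id}+\beta H$ with $0<\beta<1$, every $j_v$ equals $j=-\frac14\log(1-\beta^2)$. Bounded sets have $J(C)=o(1)$, so (6) holds.

## V. Class 3: Unknown Hyperfinite Models

### A. Problem Setting

Call the sequence $Q$ *hyperfinite* if, for each $\tau>0$, there is $K$ such that for all large $p$ some partition $\mathcal B$ into blocks of size at most $K$ has $\|Q-Q^{\mathcal B}\|^2\le\tau p$.

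By (4), it suffices that deleting an arbitrarily small fraction of the vertices breaks the graph into bounded components. This covers lattice boxes and all planar graphs [19]. The estimator is now given neither $Q$ nor $\pi$.

### B. Analysis

We apply a partition test, as in [7], to all small sets. Compute $\widehat{\mathrm{SK}}(S)$ from (1), with the sample covariance $\hat\Sigma$ in place of $Q$. *Accept* $S$ if $2\le|S|\le K$ and $\widehat{\mathrm{SK}}(S)\ge R+\epsilon/4$. For $u\ne v$ in a common accepted set, let $\hat Q_{uv}$ be $\hat\Sigma_{uv}$ clipped to $[-1,1]$. Set the other off-diagonal entries to zero and the diagonal to one. This takes time $p^{O(K)}$.

*Theorem 4:* Let $Q$ be hyperfinite and $\epsilon>0$. For every sufficiently large constant $K$ and every labelling $\pi$, with high probability

$$\|\hat Q-Q_\pi\|^2\le\Delta(R+\epsilon)+\epsilon p.$$

By Theorem 2(b), this is optimal for each such model, up to an arbitrarily small change of rate and error. The comparison includes estimators designed for that one model.

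## VI. Conclusion

A Gaussian model has a capacity for each pair of its variables, and $C_{gm}$ is the sum of these along a maximum spanning tree. The proof has three parts:

- Identify the information in a new sample with $C_{gm}$ of the posterior.
- Reveal a maximal structure that the samples have already nearly determined.
- Show that no estimator correlates with what remains.

The results concern bounded condition number, $n$ of order $\log p$, and errors on the scale $p$. They do not address exact recovery. We also do not know whether capacity can be reached in polynomial time outside the hyperfinite class.

## VII. Appendix

### A. Proof of Lemma 1

Let $\mathcal P^*$ minimize $\phi_t$. Splitting a block cannot lower $\phi_t$, so each block with at least two elements has $\mathrm{SK}\ge t$.

Suppose that $S$ meets $k$ blocks, with union $S^+$. Merging these blocks cannot lower $\phi_t$ either. Since divergence decreases under marginalization,

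$$D_S(\mathcal P^*|_S)\le D_{S^+}(\mathcal P^*|_{S^+})\le t(k-1). \tag{7}$$

Hence $c\ge t$ within blocks and $c\le t$ between blocks. If $t$ is not one of the finitely many values of $c$, this identifies $\mathcal P^*$ with $\mathcal P_t$. Taking limits from above shows that $\mathcal P_t$ is a minimizer for the remaining $t$ as well.

Kruskal's algorithm gives $p-|\mathcal P_t|=\#\{i:c_i>t\}$. This is the slope of the piecewise linear function $\min\phi_t$, which vanishes at $t=0$ and equals $J(V)$ for large $t$. Part (a) follows.

For (b), let $\mathcal P'$ be the common refinement of $\mathcal P$ and $\mathcal P_s$. Put $x=D(\mathcal P')-D(\mathcal P)=\mathrm{KL}(Q^{\mathcal P}\|Q^{\mathcal P'})$. Applying (7) at level $s$ to each block of $\mathcal P$ gives $x\le s(|\mathcal P'|-|\mathcal P|)$. Therefore

$$\phi_t(\mathcal P)-\min\phi_t\ge t(|\mathcal P'|-|\mathcal P|)-x\ge(t/s-1)x.$$

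By (2), $\Delta(s)\le\|Q-Q^{\mathcal P'}\|^2\le\|Q-Q^{\mathcal P}\|^2+4b^2x$. ∎

### B. Proof of Lemma 2

We use the HSI inequality [10]. Let $X$ be centered, with smooth density $g$ relative to the standard Gaussian. Suppose a matrix field $\tau$ satisfies $\mathbb E[X\varphi(X)]=\mathbb E[\tau(X)\nabla\varphi(X)]$ for smooth test functions $\varphi$. Put $s^2=\mathbb E\|\tau(X)-\mathrm{Id}\|^2$ and $\mathcal I=\mathbb E\|\nabla\log g(X)\|^2$. Then

$$\mathbb E\log g(X)\le\tfrac12s^2\log(1+\mathcal I/s^2). \tag{8}$$

Monotonicity of $\ell_m$ follows from concavity of $\log\det$. Also,

$$I(\Sigma;Y_{m+1}\mid Y^m)=\ell_m-\mathbb E\,d_m,$$

where $d_m\ge0$ is the divergence of the conditional law of $Y_{m+1}$ given $Y^m$ from $\mathcal N(0,\bar\Sigma_m)$.

Condition on $Y^m$, and put $X=\bar\Sigma_m^{-1/2}Y_{m+1}$ and $\Sigma'=\bar\Sigma_m^{-1/2}\Sigma\bar\Sigma_m^{-1/2}$. Gaussian integration by parts allows the choice $\tau(X)=\mathbb E[\Sigma'\mid X]$. This gives

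$$s_m^2\le b^2\,\mathbb E\big[\|\bar\Sigma_{m+1}-\bar\Sigma_m\|^2\,\big|\,Y^m\big].$$

Further, $\nabla\log g(X)=\mathbb E[(\mathrm{Id}-\Sigma'^{-1})X\mid X]$, so

$$\mathcal I\le\mathbb E\operatorname{tr}(\Sigma'-2\,\mathrm{Id}+\Sigma'^{-1})\le b^2p.$$

Martingale increments are orthogonal, so $\sum_m\mathbb Es_m^2\le b^4p$. The function $x\mapsto x\log(1+b^2p/x)$ is increasing and concave. By (8) and Jensen's inequality, $\sum_{m<n}\mathbb Ed_m\le\frac12b^4p\log(1+n/b^2)$. The chain rule completes the proof. ∎

### C. Proof of Theorem 1

By Lemma 1, we must show that $I(\pi;Y)=n\min\phi_R+o(np)$.

**Upper bound.** Fix $K\ge2b$. In each block of $Q^{\mathcal P_R}$ of size at most $K$, round the entries to multiples of $K^{-2}$. The result $\tilde Q$ is within $1/K$ of $Q^{\mathcal P_R}$ in operator norm, so it lies in $\mathcal M_{2b}$. Let $W=\tilde Q_\pi$. By (2) and (3),

$$I(\pi;Y\mid W)\le n\,\mathrm{KL}(Q\|\tilde Q)\le nD(\mathcal P_R)+O(np/K^2).$$

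There are $N\ge|\mathcal P_R|-p/K$ rounded blocks, and they have $O_K(1)$ types. Permuting blocks of equal type preserves $\tilde Q$. So $\tilde Q$ has at least $N!\,e^{-O_K(p)}\ge p^Ne^{-O_K(p)}$ automorphisms, and

$$H(W)\le(p-|\mathcal P_R|+p/K)\log p+O_K(p).$$

Let $K\to\infty$ sufficiently slowly. Since $W$ is a function of $\pi$,

$$I(\pi;Y)+H(W\mid Y)=H(W)+I(\pi;Y\mid W)\le n\min\phi_R+o(np). \tag{9}$$

**Lower bound.** Fix a small $\omega>0$ and put $\eta=\omega^2$. We let $p\to\infty$ before $\omega\to0$. Put $w_{uv}=Q_{uv}^2+\Theta_{uv}^2$, and let $\Gamma$ be the graph of pairs $u\ne v$ with $w_{uv}>\eta^2$. Its degrees are at most $2b^2/\eta^2$.

A *structure* is a pair $(F,S)$ with $F\subseteq\Gamma$ and $S\subseteq V$. There are $e^{O_\omega(p)}$ structures. Define

$$U_{F,S}=(\pi(F),\pi|_S),\qquad h(F,S)=H(U_{F,S}\mid Y),\qquad\Phi(F,S)=|S|+\sum_{\{u,v\}\in F}w_{uv}.$$

Here $\pi(F)$ is a set of unordered pairs; it does not record which pair of $F$ each came from. Note that $\Phi\le(b^2+1)p$.

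*Step 1: A structure may be chosen after seeing the data.* We claim that every random structure $(F',S')$, however it depends on $(\pi,Y)$, satisfies

$$\mathbb E\,h(F',S')\le H(F',S',U_{F',S'}\mid Y)+O_\omega(p\sqrt n). \tag{10}$$

For a fixed structure, let $\Lambda_{F,S}$ be minus the logarithm of the posterior probability of the true value of $U_{F,S}$. Thus $\mathbb E\Lambda_{F,S}=h(F,S)$.

Let $X$ be the $p\times n$ matrix whose row $v$ is row $\pi v$ of $Y$. Its columns are independent with law $\mathcal N(0,Q)$. For a group $\mathcal G$ of permutations, put

$$\psi_{\mathcal G}(x)=-\log\frac1{|\mathcal G|}\sum_{\sigma\in\mathcal G}\exp\big(-\tfrac12\operatorname{tr}(x^t\Theta_\sigma x)\big).$$

Let $\mathcal G_{F,S}$ be the group that preserves $F$ and fixes $S$ pointwise. Knowing $U_{F,S}$ is the same as knowing the coset $\pi\mathcal G_{F,S}$. Bayes' rule gives

$$\Lambda_{F,S}=\log\frac{p!}{|\mathcal G_{F,S}|}+\psi_{\mathcal G_{F,S}}(X)-\psi_{\mathcal G_{\emptyset,\emptyset}}(X).$$

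We have $\|x\|^2/(2b)\le\psi_{\mathcal G}(x)\le b\|x\|^2/2$ and $\|\nabla\psi_{\mathcal G}(x)\|\le b\|x\|$. Hence $\sqrt{\psi_{\mathcal G}}$ is $O(1)$-Lipschitz. Gaussian concentration and a union bound over the structures give

$$\mathbb E\max_{\mathcal G}\Big(\sqrt{\psi_{\mathcal G}(X)}-\mathbb E\sqrt{\psi_{\mathcal G}(X)}\Big)^2=O_\omega(p).$$

Since $\mathbb E\|X\|^2=np$, the Cauchy–Schwarz inequality yields

$$\mathbb E\max_{F,S}|\Lambda_{F,S}-h(F,S)|=O_\omega(p\sqrt n).$$

Finally, the event $\{(F',S',U_{F',S'})=(F,S,u)\}$ is contained in $\{U_{F,S}=u\}$. So $\mathbb E\Lambda_{F',S'}\le H(F',S',U_{F',S'}\mid Y)$, and (10) follows.

*Step 2: A maximal structure.* From now on, let $(F,S)$ be a deterministic maximizer of

$$\Phi(F,S)-\frac{h(F,S)}{\omega\log p},$$

and write $U=U_{F,S}$. Comparison with the empty structure gives

$$H(U\mid Y)=O(\omega p\log p). \tag{11}$$

Let $\mathcal P$ be the finest partition in which each pair of $F$, and the set $S$, lies within a block. An element of $\mathcal G_{F,S}$ is specified by the image of one root in each component of $(V,F)$ that misses $S$, and then by $O_\omega(1)$ choices for each other vertex. So $|\mathcal G_{F,S}|\le p^{|\mathcal P|}e^{O_\omega(p)}$, and

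$$H(U)\ge(p-|\mathcal P|)\log p-O_\omega(p). \tag{12}$$

Let $Z\subseteq V$ contain each vertex with probability $\eta$, independently of everything else. Suppose that from $(Y,U,Z,\pi|_Z)$ we compute a list $L$ of $O_\omega(p)$ pairs and, for each $v$, a list $L_v$ of $O_\omega(1)$ labels. Put

$$F'=F\cup\{e\in\Gamma:\pi e\in L\},\qquad S'=S\cup\{v:\pi v\in L_v\}.$$

The entropy of $(Z,\pi|_Z)$ is at most $\eta p\log p+O(p)$. Given $U$ and the lists, the triple $(F',S',U_{F',S'})$ has $e^{O_\omega(p)}$ possible values. So (10) gives $\mathbb Eh(F',S')\le h(F,S)+(\eta+o(1))p\log p$. By maximality, for large $p$,

$$\mathbb E\,\Phi(F',S')-\Phi(F,S)\le2\omega p. \tag{13}$$

*Step 3: Nothing across $\mathcal P$ can be estimated.* Put $A=Q-Q^{\mathcal P}$. We claim that every symmetric matrix $M$ computed from $(Y,U)$, with operator norm at most $b$, satisfies

$$\mathbb E|\langle M,A_\pi\rangle|=O(\sqrt\omega\,p). \tag{14}$$

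Write $N_{uv}=M_{\pi u,\pi v}$, so that $\langle M,A_\pi\rangle=\sum_{u,v}N_{uv}A_{uv}$. For $v\notin S$ and each label $i$, define

$$B_{vu}=(1+\mathbf 1\{u\in S\})\,A_{vu}\,\mathbf 1\{\{u,v\}\notin\Gamma\},\qquad r_v(i)=\frac1\eta\sum_{u\in Z}M_{i,\pi u}B_{vu}.$$

Apply (13) to the lists

$$L=\{\{i,k\}:|M_{ik}|>\eta^2\},\qquad L_v=\{i:|r_v(i)|>\omega\},$$

with $L_v$ empty for $v\in S$. They have the required sizes, because $\|M\|^2\le b^2p$ and $\|r_v\|\le2b^2/\eta$. We split the sum into three parts.

First, a pair of $\Gamma$ with $|N_{uv}|\le\eta^2$ contributes at most $\eta^2\sqrt{w_{uv}}\le\eta w_{uv}$ in absolute value. These pairs contribute $O(\eta p)$ in total.

Second, every other pair of $\Gamma$ with $A_{uv}\ne0$ belongs to $F'\setminus F$. Their total is at most $\|M\|\,(2\sum_{F'\setminus F}w_{uv})^{1/2}$ in absolute value. By (13), this has mean $O(\sqrt\omega\,p)$.

Third, $A$ vanishes on $S\times S$, so the pairs outside $\Gamma$ contribute $\sum_{v\notin S}t_v$, where

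$$t_v=\sum_uN_{vu}B_{vu},\qquad|t_v|\le2b^2.$$

Given $(\pi,Y)$, the variable $r_v(\pi v)$ has mean $t_v$. Since $|B_{vu}|\le2\eta$, its variance is at most $\eta^{-1}(2\eta)^2b^2=4b^2\omega^2$. If $v\notin S'$, then $|t_v|\le\omega+|r_v(\pi v)-t_v|$. By (13),

$$\mathbb E\sum_{v\notin S}|t_v|\le2b^2\,\mathbb E|S'\setminus S|+(1+2b)\omega p=O(\omega p).$$

This proves (14).

*Step 4: The information.* The variable $U$ is a function of $\pi$ alone, so Lemma 2 applies conditionally on $U$. With $\bar Q=\mathbb E[Q_\pi\mid Y,U]\in\mathcal M_b$, it gives

$$I(\pi;Y\mid U)\ge n\,\mathbb E\,\mathrm{KL}(Q_\pi\|\bar Q)-O(p\log n).$$

By (3), and by (14) with $M=\bar Q^{-1}$, the expected divergence is at least $D(\mathcal P)-O(\sqrt\omega\,p)$. Together with (11) and (12), this gives

$$I(\pi;Y)=H(U)-H(U\mid Y)+I(\pi;Y\mid U)\ge n\phi_R(\mathcal P)-O(\sqrt\omega\,np). \tag{15}$$

Since $\phi_R(\mathcal P)\ge\min\phi_R$ and $\omega$ is arbitrary, the theorem follows. ∎

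### D. Proof of Theorems 2 & 3

*Theorem 2(a).* Use the first $n_1=\lfloor(\log p)/(R+\epsilon)\rfloor$ samples, and construct $W$ as above at rate $R+\epsilon$. Then $\|W-Q_\pi\|^2=\Delta(R+\epsilon)+o(p)$. Theorem 1 and (9) give $H(W\mid Y^{n_1})=o(np)$. By Markov's inequality, with high probability $W$ is among $e^{o(np)}$ candidates of largest posterior probability.

Let $\hat\Sigma$ be the sample covariance of the remaining samples, which form a positive fraction of all $n$. Every candidate $W'$ has operator norm at most $2b$. Bernstein's inequality for weighted chi-square variables gives, for $0<\delta<1$,

$$\Pr\big(|\langle W',\hat\Sigma-Q_\pi\rangle|>\delta p\ \big|\ \pi,Y^{n_1}\big)\le2e^{-\Omega(\delta^2np)}.$$

So with high probability these deviations are $o(p)$ for all candidates at once. The candidate minimizing $\|W'\|^2-2\langle W',\hat\Sigma\rangle$ then has error at most $\|W-Q_\pi\|^2+o(p)$.

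*Theorem 2(b).* Let $\mathcal P$ and $A$ be as in Steps 2 and 3. By (9) and (15), $\phi_R(\mathcal P)-\min\phi_R=O(\sqrt\omega\,p)$. Lemma 1(b) gives

$$\|A\|^2\ge\Delta(R-\epsilon)-O(\sqrt\omega\,p). \tag{16}$$

Projection onto the convex set $\mathcal M_b$ cannot increase the error, so assume $\hat Q\in\mathcal M_b$. Since $A$ is orthogonal to $Q^{\mathcal P}$,

$$\|\hat Q-Q_\pi\|^2\ge\|A\|^2-2\langle\hat Q,A_\pi\rangle.$$

Apply (14) with $M=\hat Q$, use Markov's inequality, and let $\omega\to0$. The bounds are uniform over estimators, so they also cover randomized ones. ∎

*Theorem 3.* By (4), the number of edges cut by any partition $\mathcal P'$ is within constant factors of $\|Q-Q^{\mathcal P'}\|^2$. In particular, $e(t)$ and $\Delta(t)$ have the same order.

For (a), Theorem 2(a) supplies $\hat Q\in\mathcal M_b$ with squared error $o(p)$. Then $\|\hat Q^{-1}-\Theta_\pi\|^2=o(p)$. Thresholding the entries of $\hat Q^{-1}$ at magnitude $\kappa/2$ makes $o(p)$ errors.

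For (b), use (16) with $R-\epsilon=t$. There is $\delta\in(0,1)$, independent of $\omega$, such that $\mathcal P$ cuts at least $2\delta p$ edges when $\omega$ is small. None of these edges lies in $F$. Once $\eta<\kappa$, all of them lie in $\Gamma$, and each has $w_{uv}\ge\kappa^2$.

Let $L$ be the estimated edge set, replaced by the empty set if it has more than $(b^2/\kappa^2+1)p$ edges. Let every $L_v$ be empty. If the estimator makes fewer than $\delta p$ errors, then $\Phi(F',S')-\Phi(F,S)\ge\kappa^2\delta p$. By (13), this has probability at most $2\omega/(\kappa^2\delta)$, and $\omega$ is arbitrary.

For (c), connectivity gives $e(t)\ge|\mathcal P_t|-1=\#\{i:c_i\le t\}$. Conversely, (2) and (7) give $\Delta(t)\le4b^2t(|\mathcal P_t|-1)$. ∎

### E. Proof of Theorem 4

The algorithm commutes with relabelling, so take $\pi$ to be the identity. Put $s=R+\epsilon$ and $t=R+\epsilon/2$. Choose $\mathcal B$ and $K$ for a small $\tau$. Let $\mathcal P'$ be the common refinement of $\mathcal P_s$ and $\mathcal B$, and let $\mathcal A$ minimize $\phi_t$ among the refinements of $\mathcal P'$. By (2),

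$$\phi_t(\mathcal A)\le\phi_t(\mathcal P')\le\phi_t(\mathcal P_s)+b^2\tau p/4.$$

Put $x=D(\mathcal A)-D(\mathcal P_s)=\mathrm{KL}(Q^{\mathcal P_s}\|Q^{\mathcal A})$. Since $\mathcal P_s$ minimizes $\phi_s$, we have $x\ge s(|\mathcal A|-|\mathcal P_s|)$. Hence $(1-t/s)x\le b^2\tau p/4$. For small $\tau$, (2) now gives

$$\|Q-Q^{\mathcal A}\|^2\le\Delta(s)+\epsilon p/2.$$

The estimator has three further sources of error. We show that each has expectation $o(p)$. Here $\Gamma$ is the graph of Appendix C, with $\eta$ chosen below.

*Rejected blocks of $\mathcal A$.* Each non-singleton block has size at most $K$, and has $\mathrm{SK}\ge t$ by minimality. By the law of large numbers, it is accepted with probability $1-o(1)$, uniformly. Rejected blocks therefore cost $o(p)$ in expectation.

*Accepted sets that are connected in $\Gamma$.* Their pairs lie within $\Gamma$-distance $K$. There are $O_{K,\eta}(p)$ such pairs in all, and each clipped sample covariance has mean squared error at most $2/n$.

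*Other accepted sets.* There are $O_{K,\eta}(p^k)$ sets $S$ of size at most $K$ on which $\Gamma$ induces $k\ge2$ components. Let $\mathcal C$ be the partition of $S$ into these components. Put $\theta=bK\eta$ and $B=(1+\theta)Q[S]^{\mathcal C}$. Then

$$\frac{1-\theta}{1+\theta}\,B\preceq Q[S]\preceq B.$$

For small $\eta$, the density of the $n$ samples on $S$ is therefore at most $e^{n\epsilon/8}$ times their density under covariance $B$.

By (3), applied to $\hat\Sigma[S]$, acceptance implies

$$\mathrm{KL}(\hat\Sigma[S]\,\|\,B)\ge a,\qquad a=(k-1)(R+\epsilon/4).$$

Under covariance $B$, the law of the left side depends only on $|S|$ and $n$. The large-deviation rate function of the sample covariance is $\mathrm{KL}(\cdot\|B)$, so Cramér's theorem bounds the probability of this event by $e^{-na+o(n)}$.

Since $e^{nR}=p^{1+o(1)}$, the expected number of such accepted sets is at most $p^{1+o(1)}e^{-n\epsilon/8}=o(p)$. Each adds at most $4K^2$ to the squared error.

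Markov's inequality completes the proof. ∎
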